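# TRACING THE FRONTIER OF EMBEDDED GENERALIZED NETWORKS WITH A SINGLE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

A coefficient matrix can be reduced to a generalized network (GN), with at most two nonzeros in each column, by setting aside some rows and some columns. Let $f(k)$ be the fewest side columns that suffice with $k$ side rows. We ask how closely one nested sequence of GN submatrices can follow $f$. A polynomial algorithm is given which orders the rows of any matrix so that setting aside the first $\lfloor\alpha k\rfloor$ rows leaves at most $\beta f(k)$ side columns. The same order works for every $k$ and all $\alpha\ge3$, $\beta>1$ with $1/\alpha+1/\beta\le1$. If the Small Set Expansion Hypothesis holds and P ≠ NP, no other pair of constants can be guaranteed in polynomial time, even for one prescribed $k$ and without nesting. With no complexity assumption, nested sequences cannot guarantee any $\alpha<2.8$, however large the constant $\beta$.

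*Key words:* Linear Programming, Generalized Networks, Side Constraints, Incremental Approximation, Computational Complexity

## 1. Introduction

A linear program (LP) containing a large generalized network can be solved by methods which treat the network implicitly and the remaining *side rows* and *side columns* explicitly [14]. There is usually a choice between the two. A column with many nonzeros may be set aside itself, or it may be kept by setting aside all but two of its rows. The best compromise depends on the solution method, so it is useful to see the whole range of choices.

Brown, McBride and Wood [4] study the extraction of GN row sets, column sets and submatrices, denoted $GN_R$, $GN_C$ and $GN_{R,C}$. Their Algorithm GNRC starts from a $GN_R$ set, and adds rows and deletes columns until it reaches $GN_C$. They call the resulting nested sequence a *trajectory*, and compare its largest member with an upper bound. We ask about the other members: can one trajectory be nearly optimal along its entire length?

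Let $H$ be the $m\times n$ 0–1 incidence matrix of the LP, and let $S_j$ be the set of rows in which column $j$ is nonzero. If the rows in $D$ are set aside, the side columns are

$$J(D)=\{j:|S_j\setminus D|\ge3\}.$$

Put $\ell(D)=|J(D)|$, and define the *frontier* of $H$ by

$$f(k)=\min\{\ell(D):|D|\le k\},\qquad k=0,1,2,\ldots.$$

The maximum submatrix problem $M(GN_{R,C})$ of [4] amounts to minimizing $k+f(k)$.

Read from the $GN_C$ end, a trajectory is an ordering of the rows. We write $D_p$ for its first $p$ rows, or for all rows if $p>m$. For constants $\alpha,\beta\ge1$ there are two problems of interest.

$P(\alpha,\beta)$: Given $H$ and $k$, find a set $D$ with $|D|\le\alpha k$ and $\ell(D)\le\beta f(k)$.

$T(\alpha,\beta)$: Given $H$, find a trajectory with $\ell(D_{\lfloor\alpha k\rfloor})\le\beta f(k)$ for every $k$.

The second problem appears harder, since good row sets for different $k$ may have little in common. We show that both can be solved in polynomial time when

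$$\alpha\ge3\qquad\text{and}\qquad\frac1\alpha+\frac1\beta\le1,\tag{1}$$

and that one trajectory serves all such pairs. For example, any GN submatrix is matched by a member of this trajectory with at most three times as many side rows and $3/2$ times as many side columns. If the Small Set Expansion Hypothesis holds and P ≠ NP, neither problem is polynomial outside (1). Under these assumptions, nesting costs a polynomial algorithm nothing in its worst-case guarantee.

Several special cases and related problems have been treated before. If the submatrix is required to be zero rather than GN, parametric minimum cuts give nested solutions [8]. Hayrapetyan et al. [10] use such cuts to obtain the tradeoff $1/\alpha+1/\beta=1$ for a related cut problem. If every column has three nonzeros, finding one point of the frontier is a partial covering problem, for which a factor 3 in the rows is known [9]. A factor 3 for the minimum of $k+f(k)$ follows from Fujito [7]. Generalized min-sum set cover [1, 2] includes the problem of minimizing the area under a trajectory, but does not control individual points.

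For general $H$, routine threshold rounding of an LP relaxation solves $P(\alpha,\beta)$ when $3/\alpha+1/\beta\le1$. The doubling method [5, 12] makes the solutions nested at the cost of multiplying $\alpha$ by 4. For $\beta=3/2$ these tools give $\alpha=9$ at a single point and $\alpha=36$ along a trajectory, whereas (1) gives $\alpha=3$ for both.

Our algorithm takes residual row costs from Bar-Yehuda and Even [3], and the knapsack-cover relaxation from Bansal, Gupta and Krishnaswamy [2]. Like a parametric cut algorithm, it removes rows in blocks. The main step is to order each block so that every initial segment is good.

Section 2 establishes the necessity of (1). Section 3 gives the algorithm and proves its guarantee. Section 4 gives examples which limit GNRC, and trajectories in general, without any complexity assumption.

## 2. Complexity

The Small Set Expansion Hypothesis (SSEH) [15] asserts that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish two kinds of regular graph. In the first, some set containing a fraction $\delta$ of the nodes has edge expansion at most $\eta$. In the second, every such set has edge expansion at least $1-\eta$. SSEH implies the Unique Games Conjecture [15].

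Call a matrix *$\eta$-dense* if every submatrix having at least a fraction $\eta$ of the rows and at least a fraction $\eta$ of the columns contains a nonzero. We use two published results. The first is due to Khot and Regev [11] and needs only the Unique Games Conjecture. The second is Manurangsi's gap theorem for balanced bicliques [13], stated for the complement of the bipartite adjacency matrix.

**Theorem 1** ([11, 13]). *Assume SSEH.*

(a) *For every $\alpha<3$, it is NP-hard to approximate a minimum vertex cover of a 3-uniform hypergraph within a factor $\alpha$.*

(b) *For every $0<\eta<1/4$, it is NP-hard to distinguish $N\times N$ 0–1 matrices having a zero submatrix with at least $(\frac12-\eta)N$ rows and as many columns from those which are $\eta$-dense.*

Part (b) directly excludes only pairs with $\alpha,\beta<2$. A Kronecker power extends it along the whole curve $1/\alpha+1/\beta=1$.

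**Theorem 2.** *Assume SSEH and* P ≠ NP. *If $(\alpha,\beta)$ violates* (1), *then $P(\alpha,\beta)$ has no polynomial algorithm.*

**Proof.** Suppose there is such an algorithm. If $\alpha<3$, apply it for every $k\le m$ to the vertex–edge incidence matrix of a 3-uniform hypergraph. When $k$ is the minimum size of a cover, $f(k)=0$, so the output is a cover of size at most $\alpha k$. This contradicts Theorem 1(a).

Now suppose $1/\alpha+1/\beta>1$. Choose a fraction $\delta$ with denominator $2^d$ such that $1-1/\beta<\delta<1/\alpha$. Then choose a rational $\varepsilon>0$ such that

$$\alpha(\delta+\varepsilon)\le1-8\varepsilon,\qquad\beta(1-\delta+\varepsilon)\le1-8\varepsilon.$$

Let $F\subseteq\{0,1\}^d$ consist of $\delta2^d$ vectors with the most ones, ties being broken arbitrarily. Thus $v\in F$ and $u\ge v$ imply $u\in F$.

Let $G$ be an instance of Theorem 1(b) with $\eta=\varepsilon/d$. We may assume $N\ge1/\eta$. Let $H$ be the $d$th Kronecker power of $G$, of order $M=N^d$, and run the algorithm with $k=\lfloor(\delta+\varepsilon)M\rfloor$. We show that $G$ is of the first kind exactly when the resulting GN submatrix has at least $8\varepsilon M$ rows and at least $8\varepsilon M$ columns.

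Suppose $G$ has a zero submatrix $R_0\times C_0$ with $|R_0|=|C_0|=\lceil(\frac12-\eta)N\rceil$. Label row $(i_1,\ldots,i_d)$ of $H$ by the 0–1 vector $u$ having $u_h=1$ when $i_h\notin R_0$. Label column $(j_1,\ldots,j_d)$ by the vector $v$ having $v_h=1$ when $j_h\in C_0$. At every nonzero of $H$ we have $u\ge v$. Setting aside the rows with labels in $F$ therefore empties every column with a label in $F$.

The label of a random row, or of a random column, has independent coordinates whose means are within $\eta$ of $\frac12$. Its probability of lying in $F$ is thus within $d\eta=\varepsilon$ of $\delta$. Hence $f(k)\le(1-\delta+\varepsilon)M$, and the output has the stated size.

Suppose instead that $G$ is $\eta$-dense. If $G'$ is $\eta'$-dense, then $G\otimes G'$ is $(\eta+\eta')$-dense. To see this, select a fraction at least $\eta+\eta'$ of its rows and of its columns. At least a fraction $\eta$ of the block rows have at least a fraction $\eta'$ of their rows selected, and likewise for block columns. Some such block row and block column meet in a copy of $G'$, and the selected part of that copy contains a nonzero. By induction, $H$ is $\varepsilon$-dense.

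A GN submatrix $R\times C$ has at most $2|C|$ nonzeros. Its $\lfloor|R|/4\rfloor$ sparsest rows contain at most $|C|/2$ of them, and so vanish on at least half of $C$. If $|R|,|C|\ge8\varepsilon M$, this contradicts $\varepsilon$-density. The algorithm therefore distinguishes the two cases of Theorem 1(b). □

## 3. Algorithm

The algorithm works in passes. At the start of a pass, a set $D$ of rows has been placed in the trajectory. Each row began with capacity 1 and has *residual capacity* $r_i\ge0$. Write $J=J(D)$ and $T_j=S_j\setminus D$ for $j\in J$.

Each column $j\in J$ places loads $z_{ij}$ on the rows of $T_j$, in such a way that a load of at least $\lambda$ remains when any two rows are ignored. We make $\lambda$ as large as possible.

$LP(D,r)$:

$$\begin{aligned}
\max\quad&\lambda\\
\text{s.t.}\quad&\textstyle\sum_{i\in T_j}z_{ij}-2c_j\ge\lambda&&\text{for }j\in J,\\
&0\le z_{ij}\le c_j&&\text{for }j\in J,\ i\in T_j,\\
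&\textstyle\sum_{j\in J}z_{ij}\le r_i&&\text{for }i\notin D.
\end{aligned}$$

Here $z_{ij}=0$ when $i\notin T_j$. The dual minimizes $\sum_{i\notin D}r_ix_i$ over $s,w,x\ge0$, subject to

$$\sum_{j\in J}s_j=1,\qquad\sum_{i\in T_j}w_{ij}=2s_j,\qquad x_i+w_{ij}\ge s_j\quad(j\in J,\ i\in T_j).$$

Call a primal solution *normal* if

$$\sum_i z_{ij}=\lambda+2c_j\quad\text{and}\quad c_j\le\lambda\qquad\text{for all }j\in J.\tag{2}$$

In a normal solution each column places a total load of at most $3\lambda$.

**Lemma 1.** *Suppose $J\ne\emptyset$ and $LP(D,r)$ has value $\lambda>0$. Then it has a normal optimal solution. Take any such solution and any dual optimum, and put $K=\{j:s_j>0\}$ and $X=\{i:x_i>0\}$. Then:*

(a) *$\sum_i z_{ij}x_i=\lambda s_j$ for $j\in J$;*

(b) *$\sum_{i\in T_j}(s_j-x_i)^+\le2s_j$, and $z_{ij}=c_j$ whenever $i\in T_j$ and $x_i<s_j$;*

(c) *for $i\in X$, we have $z_{ij}=0$ for $j\in J\setminus K$, and $r_i=\sum_{j\in K}z_{ij}$;*

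(d) *$J(D\cup X)=J\setminus K$, and $K$ and $X$ are nonempty.*

**Proof.** Consider column $j$ in an optimal solution. Let $c$ be its third largest load, and $v$ the sum of all its loads except the two largest. Then $v\ge\lambda$ and $v\ge c$. Reduce the two largest loads to $c$, set $c_j=c$, and multiply the loads and $c_j$ by $\lambda/v$. No load increases, and (2) holds.

By complementary slackness, $z_{ij}>0$ implies $x_i=s_j-w_{ij}$, and $w_{ij}>0$ implies $z_{ij}=c_j$. Hence

$$\sum_i z_{ij}x_i=s_j(\lambda+2c_j)-2s_jc_j=\lambda s_j,$$

which is (a). Part (b) follows from $w_{ij}\ge(s_j-x_i)^+$. Part (c) follows from (a) and the tightness of the capacity constraints on $X$.

By (b), a column in $K$ has at most two rows of $T_j$ outside $X$. A column in $J\setminus K$ places positive loads on at least three rows, since $\lambda>0$, and by (c) these rows are outside $X$. Finally, $K\ne\emptyset$ because $\sum s_j=1$, and then $X\ne\emptyset$ because $|T_j|\ge3$. □

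**Algorithm GNTR**

*Input:* The incidence matrix $H$.

*Output:* An ordered list of the rows.

*Step 0.* 'Initialization'

Start with an empty list, $D=\emptyset$, $Y=0$, and $r_i=1$ for every row.

*Step 1.* 'Block Selection'

If $J(D)=\emptyset$, go to Step 4. Otherwise find a normal optimal solution of $LP(D,r)$ and a dual optimum. Define $K$ and $X$ as in Lemma 1.

*Step 2.* 'Row Ordering'

(a) Number the columns of $K$ as $1,\ldots,|K|$ so that $s_1\ge s_2\ge\cdots$.

(b) For $0\le\tau\le|K|$, put $a_j(\tau)=\min\{1,(\tau-j+1)^+\}$ and

$$g_i(\tau)=r_i-\lambda\sum_{j\in K:\,i\in T_j}a_j(\tau).$$

(c) For $i\in X$, let $\tau_i$ be the first zero of $g_i$. Append the rows of $X$ to the list in nondecreasing order of $\tau_i$.

*Comment:* The columns of $K$ take turns, each paying $\lambda$ at a uniform rate to every one of its rows. Row $i\in X$ is listed when it has received $r_i$. These payments serve only to determine the order.

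*Step 3.* 'Update'

Subtract $\sum_{j\in K}z_{ij}$ from each $r_i$, add $\lambda|K|$ to $Y$, and add $X$ to $D$. Go to Step 1.

*Step 4.* 'Termination'

Append the remaining rows in any order and STOP.

**End of Algorithm GNTR**

The algorithm is well defined. In the first pass, taking $z_{ij}=c_j=1/n$ for $i\in T_j$ shows that $\lambda>0$. By Lemma 1(c) and (d), the loads of the columns in $J\setminus K$ remain feasible in the next pass. Thus $\lambda$ never decreases. For $i\in X$, the function $g_i$ is continuous and nonincreasing, with $g_i(0)\ge0$. Also $g_i(|K|)\le0$, by Lemma 1(c) and $z_{ij}\le\lambda$. So $\tau_i$ exists.

There are at most $\min\{m,n\}$ passes. In each, take a vertex optimum of $LP(D,r)$ with (2) adjoined. All constraint coefficients are $0$, $\pm1$ or $\pm2$. By Cramer's rule, a pass multiplies the common denominator of the $r_i$ by an integer whose length is polynomial in $m$ and $n$. The algorithm therefore runs in polynomial time.

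At the start of every pass, and at termination, Lemma 1(c) and (2) give

$$r_i=0\ \text{ for }i\in D,\qquad 0\le r_i\le1\ \text{ for all }i,\qquad\sum_{i=1}^m(1-r_i)\le3Y.\tag{3}$$

Each pass also supplies a bound on the whole frontier.

**Lemma 2.** *Consider the start of a pass with value $\lambda$. Let $\lambda^-$ be the value of the preceding pass, or 0 if there is none. For $\lambda^-\le\mu\le\lambda$ and every $k$,*

$$Y+\mu\,\ell(D)\le k+\mu f(k).\tag{4}$$

*At termination,* (4) *holds for every $\mu\ge\lambda^-$.*

**Proof.** To a column which belonged to $K$ in an earlier pass, assign its loads from that pass, and let $\mu_j$ be the value of that pass. To a column now in $J$, assign its current loads multiplied by $\mu/\lambda$, and let $\mu_j=\mu$. Other columns have no loads and $\mu_j=0$. Then every row carries a total load of at most 1, every $\mu_j\le\mu$, and $\sum_j\mu_j=Y+\mu\ell(D)$.

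Let $D^*$ attain $f(k)$. A column $j\notin J(D^*)$ has at most two rows outside $D^*$, so it places a load of at least $\mu_j$ on $D^*$. The sum of $\mu_j$ over these columns is thus at most $k$. The sum over $J(D^*)$ is at most $\mu f(k)$. □

A block $X$ may contain most of the rows, so a guarantee at the ends of blocks would not suffice. The next lemma controls the trajectory inside a block.

**Lemma 3.** *Let $e\in X$, and let $Q$ be the set of rows of $X$ listed before $e$. Let $t$ be the number of columns $j\in K$ with $|T_j\setminus Q|\ge3$. Then*

$$r_e+\sum_{i\in Q}r_i+2\lambda t\le3\lambda|K|.$$

**Proof.** Write $a_j=a_j(\tau_e)$. On vectors $\pi$ with $0\le\pi_i\le1$ for $i\in X$ and $\pi_i=0$ elsewhere, define the affine function

$$L(\pi)=\sum_{i\in X}r_i\pi_i+\lambda\sum_{j\in K}\Big(2(1-a_j)+a_j\sum_{i\in T_j}(1-\pi_i)\Big).$$

The coefficient of $\pi_i$ is $g_i(\tau_e)$. This is nonpositive on $Q$ and nonnegative on $X\setminus Q$, so the incidence vector $\mathbf 1_Q$ minimizes $L$.

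We first bound $L(\mathbf 1_Q)$ from below. With brackets denoting 0–1 indicators,

$$2\,\big[\,|T_j\setminus Q|\ge3\,\big]+a_j\,[\,e\in T_j\,]\le2(1-a_j)+a_j|T_j\setminus Q|.$$

This holds for $a_j=0$. It holds for $a_j=1$ because $e\notin Q$, and so it holds in between. Multiply by $\lambda$, sum over $K$, and use $g_e(\tau_e)=0$ to obtain

$$r_e+\sum_{i\in Q}r_i+2\lambda t\le L(\mathbf 1_Q).$$

It remains to find one $\pi$ with $L(\pi)\le3\lambda|K|$. Choose $q\in K$ with $q-1\le\tau_e\le q$, and put

$$\pi_i=\min\{1,x_i/s_q\},\qquad Z_j=\sum_i z_{ij}\pi_i,\qquad\kappa_j=\sum_{i\in T_j}(1-\pi_i).$$

By Lemma 1(c),

$$L(\pi)=\sum_{j\in K}\big((1-a_j)(Z_j+2\lambda)+a_j(Z_j+\lambda\kappa_j)\big).\tag{5}$$

If $a_j<1$, then $j\ge q$ and $s_j\le s_q$. Lemma 1(a) gives $Z_j\le\lambda s_j/s_q\le\lambda$, so $Z_j+2\lambda\le3\lambda$.

If $a_j>0$, then $j\le q$ and $s_j\ge s_q$, so $1-\pi_i\le(1-x_i/s_j)^+$. By Lemma 1(b), $\kappa_j\le2$, and $z_{ij}=c_j$ for every $i\in T_j$ with $\pi_i<1$. Using (2),

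$$Z_j+\lambda\kappa_j=\lambda+2c_j+(\lambda-c_j)\kappa_j\le3\lambda.$$

Thus every term of (5) is at most $3\lambda$. □

**Theorem 3.** *For every matrix $H$, the trajectory produced by GNTR satisfies*

$$\Big(1-\frac{k}{p+1}\Big)\,\ell(D_p)\le f(k)$$

*for all integers $k,p\ge0$ with $p+1\ge3k$.*

**Proof.** We may assume $\ell(D_p)>0$. Then the row $e$ in position $p+1$ is listed during some pass, and $D_p=D\cup Q$ in the notation of Lemma 3. Using the values at the start of that pass, put $B=Y+\lambda|J|$.

By (3),

$$p+1\le3Y+r_e+\sum_{i\in Q}r_i.$$

Also $\ell(D_p)\le t+|J\setminus K|\le|J|$. Together with Lemma 3, these facts give

$$B\ge\lambda\ell(D_p)\qquad\text{and}\qquad B\ge\tfrac13(p+1)+\tfrac23\lambda\ell(D_p).$$

Combine the two inequalities with weights $1-\theta$ and $\theta$, where $\theta=3k/(p+1)\le1$. The result is

$$B\ge k+\lambda\Big(1-\frac{k}{p+1}\Big)\ell(D_p).$$

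Lemma 2 gives $B\le k+\lambda f(k)$, and $\lambda>0$. □

**Corollary 1.** *The trajectory produced by GNTR solves $T(\alpha,\beta)$ for all pairs satisfying* (1). *If SSEH holds and* P ≠ NP, *each of $P(\alpha,\beta)$ and $T(\alpha,\beta)$ can be solved for all inputs in polynomial time if and only if* (1) *holds.*

**Proof.** For $p=\lfloor\alpha k\rfloor$ we have $p+1>\alpha k\ge3k$, and

$$1-\frac{k}{p+1}\ge1-\frac1\alpha\ge\frac1\beta.$$

So Theorem 3 gives the first statement. A solution of $T(\alpha,\beta)$ contains a solution of $P(\alpha,\beta)$ for each $k$, and Theorem 2 completes the proof. □

The same trajectory serves a user who knows the relative cost of side rows and side columns. The case $\gamma=1$ below corresponds to $M(GN_{R,C})$.

**Corollary 2.** *For every $\gamma>0$, the trajectory has a member $D_p$ such that*

$$p+\gamma\,\ell(D_p)\le3k+\gamma f(k)\qquad\text{for all }k.$$

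**Proof.** Take $D$ at the start of the first pass with $\lambda\ge\gamma/3$, or at termination if there is no such pass. Apply Lemma 2 with $\mu=\gamma/3$, and note that $|D|\le3Y$ by (3). □

## 4. Worst-case examples

Algorithm GNRC first commits to a large $GN_R$ set and never removes a row from it. This prevents any guarantee of the kind in Corollary 1, even if the starting set is maximum.

To see this, fix $\alpha,\beta$ and choose integers $q>\alpha$ and $M>2\beta q$. Take rows $0,1,\ldots,q$, together with *private* rows which each meet only one column. For each $i=1,\ldots,q$, include $M$ columns meeting row 0, row $i$ and one private row. Include also two columns meeting row $i$ and two private rows each.

The last two columns force any $D$ with $\ell(D)=0$ to contain row $i$ or two of their private rows. The unique maximum $GN_R$ set therefore omits exactly rows $1,\ldots,q$. Every GN submatrix which contains this row set and has fewer than $q$ side rows has more than $M$ side columns. Yet $f(1)\le2q$, as is seen by setting aside row 0. The requirement of $T(\alpha,\beta)$ thus fails at $k=1$.

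The next example applies to every trajectory, however it is computed. It follows the pattern of lower bounds for rent-or-buy problems (see, e.g., [6]), except that the whole input is known in advance and only three alternatives are available at a time.

**Theorem 4.** *For every $1\le\alpha<2.8$ and every $\beta\ge1$, there is a matrix with three nonzeros in each column for which $T(\alpha,\beta)$ has no solution.*

**Proof.** Let $u_i,v_i$ be the entries of Table 1 multiplied by a large integer $N$. Put $u_0=1$, $u_{15}=15000N$, $u_{16}=16000N$ and $v_{-1}=v_0=0$.

*Table 1. Parameters of the construction*

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $u_i/N$ | 45 | 81 | 146 | 238 | 371 | 555 | 804 | 1134 | 1560 | 2094 | 2744 | 3504 | 4347 | 5238 |
| $v_i/N$ | 25 | 58 | 113 | 195 | 314 | 482 | 714 | 1026 | 1436 | 1961 | 2613 | 3398 | 4302 | 5300 |

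For $1\le i\le14$ these numbers satisfy

$$u_{i+2}+v_{i-1}+v_{i-2}\ge2.8u_i,\qquad u_{i+1}+v_{i-2}\ge1.8u_i,\qquad u_i+v_{i-1}\ge1.8v_i.\tag{6}$$

The rows form three ordered classes of size $u_{16}$, indexed modulo 3. Let $R(i,q)$ denote the first $q$ rows of class $i$. The columns form *levels* $k=1,\ldots,u_{14}$. If $u_{i-1}\le k<u_i$, level $k$ has a column for every choice of one row from each of

$$R(i,k),\qquad R(i+1,u_i),\qquad R(i+2,u_{i+1}).$$

A row set meets all these columns exactly when it contains one of the three sets. We then say that it *settles* level $k$. In each class these sets grow with $k$, so settling a level settles all lower levels.

Working down from the highest level, repeat each column more than $\beta$ times the total number of columns in higher levels. Since $R(i,k)$ settles level $k$, the value $f(k)$ is at most the number of columns above that level. Suppose a trajectory solves $T(\alpha,\beta)$, and let $p(k)$ be the least $p$ for which $D_p$ settles level $k$. It follows that $p(k)\le\alpha k$.

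We prove by induction, for $1\le i\le14$, that

$$p(u_{i-1})<p(u_i)\quad\text{and}\quad D_{p(u_{i-1})}\supseteq R(i-1,v_{i-1})\cup R(i-2,v_{i-2}).\tag{7}$$

For $i=1$, this follows from $p(1)<3<u_1\le p(u_1)$.

Assume (7), and put $W=D_{p(u_i)}$. Let $q+1$ be the least level with $p(q+1)=p(u_i)$, so that $u_{i-1}\le q<u_i$. The set $D_{p(q)}$ settles level $q$ but not level $u_i$. These two levels share their sets in classes $i+1$ and $i+2$, so $W\supseteq R(i,q)$. Moreover $N\le|W|\le\alpha(q+1)$. For $N$ sufficiently large in terms of $\alpha$, this gives

$$|W|<2.8q.$$

By (7) and the first inequality of (6), $W$ has fewer than $u_{i+2}$ rows in class $i$. It also has fewer than $u_{i+1}$ rows in each other class, since otherwise

$$|W|\ge q+u_{i+1}+v_{i-2}\ge q+1.8u_i>2.8q.$$

Hence $W$ settles level $u_i$ by containing $R(i+1,u_i)$, and for $i<14$ it does not settle level $u_{i+1}$. Counting its rows in the three classes gives $q+u_i+v_{i-1}<2.8q$. The last inequality of (6) now shows that $q>v_i$.

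For $i<14$ this establishes (7) for $i+1$. For $i=14$ it gives $v_{14}<q<u_{14}$, contrary to Table 1. □

## 5. Conclusion

One ordering of the rows, found by solving polynomially many linear programs, follows the entire frontier between side rows and side columns. Under SSEH and P ≠ NP, its constant factors are exactly those attainable in polynomial time at any single point. Lemma 2 also provides computable lower bounds on the frontier, against which a faster heuristic such as GNRC can be checked on a given model. We have not tested GNTR computationally.

One question remains when computing time is unlimited. The doubling method [5, 12], applied to optimal sets for $k=1,2,4,\ldots$, shows that $T(4,1)$ always has a solution. Corollary 1 does the same for $T(3,3/2)$. By Theorem 4, the infimum of the $\alpha$ for which some fixed $\beta$ always suffices lies between 2.8 and 3. Its exact value is not determined here.

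## References

[1] Y. Azar, I. Gamzu and X. Yin, "Multiple intents re-ranking", *Proceedings of the 41st ACM Symposium on Theory of Computing* (2009) 669–678.

[2] N. Bansal, A. Gupta and R. Krishnaswamy, "A constant factor approximation algorithm for generalized min-sum set cover", *Proceedings of the 21st ACM–SIAM Symposium on Discrete Algorithms* (2010) 1539–1545.

[3] R. Bar-Yehuda and S. Even, "A linear-time approximation algorithm for the weighted vertex cover problem", *Journal of Algorithms* 2 (1981) 198–203.

[4] G. Brown, R. McBride and K. Wood, "Extracting embedded generalized networks from linear programming problems", *Mathematical Programming* 32 (1985) 11–31.

[5] M. Chrobak, C. Kenyon, J. Noga and N. Young, "Incremental medians via online bidding", *Algorithmica* 50 (2008) 455–478.

[6] P. Damaschke, "Nearly optimal strategies for special cases of on-line capital investment", *Theoretical Computer Science* 302 (2003) 35–44.

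[7] T. Fujito, "Approximating partially bounded degree deletion on directed graphs", *Journal of Graph Algorithms and Applications* 23 (2019) 759–780.

[8] G. Gallo, M. Grigoriadis and R. Tarjan, "A fast parametric maximum flow algorithm and applications", *SIAM Journal on Computing* 18 (1989) 30–55.

[9] R. Gandhi, S. Khuller and A. Srinivasan, "Approximation algorithms for partial covering problems", *Journal of Algorithms* 53 (2004) 55–84.

[10] A. Hayrapetyan, D. Kempe, M. Pál and Z. Svitkina, "Unbalanced graph cuts", *Proceedings of the 13th European Symposium on Algorithms* (2005) 191–202.

[11] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within 2 − ε", *Journal of Computer and System Sciences* 74 (2008) 335–349.

[12] G. Lin, C. Nagarajan, R. Rajaraman and D. Williamson, "A general approach for incremental approximation and hierarchical clustering", *SIAM Journal on Computing* 39 (2010) 3633–3669.

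[13] P. Manurangsi, "Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis", *Algorithms* 11 (2018), article 10.

[14] R. McBride, "Solving embedded generalized network problems", *European Journal of Operational Research* 21 (1985) 82–92.

[15] P. Raghavendra and D. Steurer, "Graph expansion and the Unique Games Conjecture", *Proceedings of the 42nd ACM Symposium on Theory of Computing* (2010) 755–764.
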